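# How Fast Can Randomized Direct Search Be without Step-Size Control?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elitist random search that draws every step from one fixed distribution needs no step-size control. Jägersküpper (2008) showed that a suitable isotropic distribution minimizes the distance from an unknown point of $[0,1]^N$ up to an error $\varepsilon$ in $O(NL^2)$ iterations, where $L=\ln(\sqrt N/\varepsilon)$. With adaptive step sizes, $O(NL)$ iterations suffice. We ask how fast the best fixed distribution is when $L$ is large and no symmetry is assumed. In every dimension and from every starting point, every distribution needs $\Omega(N(L/\ln L)^2)$ iterations. The same bound holds for the translates of every polynomial of bounded degree, and a runtime of $O(NL)$ requires switching among $\Omega(L/\ln^2L)$ different distributions. For $64\le N\le \mathrm e^{\sqrt L}$ the lower bound is attained on the sphere function, by an anisotropic distribution started at distance $\mathrm e^{O(L)}$ from the optimum. Isotropic distributions need $\Omega(NL^2)$ iterations from every starting point when $N\ge4$. So the optimal fixed distribution does not share the symmetry of the objective.

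## 1 Introduction

We consider black-box minimization in $\mathbb R^N$ and study the optimization time as a function of the dimension and of the required accuracy. The optimum $\mathbf x^*$ is an unknown point of $[0,1]^N$, and a point within Euclidean distance $\varepsilon$ of it is to be found. The natural measure of accuracy is
$$L:=\ln(\sqrt N/\varepsilon).$$
Throughout, $L$ is at least a sufficiently large absolute constant, and the constants in $O$, $\Omega$ and $\Theta$ are absolute unless stated otherwise.

Most direct-search heuristics adapt their step size to the course of the optimization. The adaptation makes them fast, but it can fail, and it makes them hard to analyze. An *oblivious* search does without it. Given a starting point $\mathbf x^{[0]}$ and a fixed distribution $D$ over $\mathbb R^N$, it does the following for $i=1,2,\dots$:

1. Draw a displacement $\mathbf m$ according to $D$, independently of the past.
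2. Evaluate $f$ at $\mathbf x^{[i-1]}+\mathbf m$.
3. Move to this point if its value is at most $f(\mathbf x^{[i-1]})$, and stay otherwise (*elitist selection*).

The basic test case is $\mathrm{SPHERE}_{\mathbf x^*}(\mathbf x)=|\mathbf x-\mathbf x^*|^2$. Let $T^*(N,\varepsilon)$ be the least $t$ for which some $D$ and some $\mathbf x^{[0]}\in\mathbb R^N$ achieve $\Pr\{|\mathbf x^{[t]}-\mathbf x^*|\le\varepsilon\}\ge1/2$ on this function for every $\mathbf x^*\in[0,1]^N$. Define $T^*_{\rm iso}$ likewise, with $D$ restricted to isotropic distributions. Jägersküpper proved the following for his method ORDS (oblivious randomized direct search) [1, Lemma 3].

**Proposition 1.** *Let $N\ge4$, and let $D$ be isotropic with length density $1/(\ell\ln(b/a))$ for $\ell\in[a,b]$. Suppose that the distance $d$ from $\mathbf x^*$ satisfies $a\le0.1d/\sqrt{N+1}$ and $b\ge0.7d/\sqrt{N+1}$. Then one iteration on* SPHERE *multiplies the distance by an expected factor of at most $1-0.09/((N+1)\ln(b/a))$.*

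All distances in $[\varepsilon,\sqrt N]$ are covered with $\ln(b/a)=L+\ln7$, so Markov's inequality gives $T^*_{\rm iso}=O(NL^2)$. If we split this range into $S\le L$ pieces and let the current $f$-value select one of $S$ such distributions, the runtime drops to $O(NL^2/S)$. Thus ORDS pays a factor of order $L$ for being oblivious.

**Question:** How much of this factor must every fixed distribution pay?

One may be tempted to consider only isotropic distributions, as is done in [1], because the direction to the optimum is unknown. We shall see that this gives the wrong answer:
$$T^*(N,\varepsilon)=\Theta\!\left(N\Big(\frac L{\ln L}\Big)^{2}\right)\quad\text{for }64\le N\le\mathrm e^{\sqrt L},\qquad\qquad T^*_{\rm iso}(N,\varepsilon)=\Theta(NL^2)\quad\text{for }N\ge4 .$$

The lower bound on $T^*$ is proved in Section 3. It holds for all $N\ge1$, for all starting points, and on every polynomial of bounded degree. It is a special case of a trade-off between the runtime, the number of available distributions, and the memory used for selection (Theorem 3).

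The upper bound is proved in Section 4 (Theorem 9). It uses the freedom to choose $\mathbf x^{[0]}$: the search starts far outside the unit cube, at distance $\mathrm e^{O(L)}$. For ORDS, such a start would change the runtime bound only by a constant factor.

## 2 Related Work

Scale-invariant step distributions in one dimension were proposed by Rowe and Hidović [2]. Dietzfelbinger, Rowe, Wegener and Woelfel [3] proved that blind search on $\{0,\dots,n\}$ takes $\Omega(\ln^2n)$ steps for every fixed distribution; see also [4]. Their proof uses the fact that the current position stays uniformly distributed on an interval, which has no evident analogue in $\mathbb R^N$. For the related problem of greedy routing, Aspnes, Diamadi and Shah [5] gave lower bounds on the line. Dietzfelbinger and Woelfel [6] proved an $\Omega(\ln^2 n)$ bound on grids of fixed dimension, assuming that the link distribution is isotropic with respect to the $\ell_1$-norm.

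Upper bounds with a squared logarithm were also obtained for multi-valued OneMax [7] and for well-conditioned convex functions [8]. The general lower bounds for isotropic sampling [9] and for comparison-based methods [10] cover adaptive algorithms, and so they are only linear in $L$. We know of no earlier published bound of order $N L^{2-o(1)}$ for arbitrary fixed distributions.

Our proofs borrow several ideas. Sign patterns of polynomials were used for evolution strategies by Fournier and Teytaud [10]. The quantity bounded in Lemma 2 is a Shtarkov sum [11]. That lemma can be viewed as an adaptive relative of Bregman's bound on permanents [12], and its potential is a mixture in the spirit of Cover's universal portfolio [13]. Proposition 5 adapts the potential function of [3]. Lemma 6 is a variant, for sparse sets, of the rectangle construction of Pach and Tardos [14], from whom we also take the passage from boxes to half-spaces. The estimate for strips in Lemma 7 is the Fourier method of discrepancy theory [15]. That a descent method can simulate a computer is known for online gradient descent with data in a prescribed order [16]. In our setting the order is random.

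## 3 Arbitrary Fixed Distributions and their Speed Limit

An arbitrary distribution may have atoms and arithmetic structure, so that even long steps affect the low-order digits of the error. We therefore ignore step lengths altogether. Instead we use two facts: the position depends only on *which* samples were accepted, and the samples arrive in random order.

The argument covers a wider class of methods. A *method of type $(S,M)$* maintains a point $\mathbf x$ and does the following in each iteration:

1. Set a state of $M$ bits. The state may depend on the whole history, on $f$, and even on $\mathbf x^*$.
2. Draw a *card* from a fixed distribution, independently of the past. The card shows displacements $\mathbf m_1,\dots,\mathbf m_S$, a real threshold $\vartheta$, and possibly further random data. Put $\mathbf m_0:=\mathbf 0$.
3. Move to $\mathbf x+\mathbf m_s$. The index $s\in\{0,\dots,S\}$ is a fixed function of the state, the card, and the signs of the numbers $f(\mathbf x+\mathbf m_j)-f(\mathbf x+\mathbf m_{j'})-\vartheta$.

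Oblivious search has type $(1,0)$, and so has the Metropolis algorithm with a fixed distribution and temperature. Plus and comma selection among $S$ arbitrarily correlated samples have type $(S,0)$. All maps are assumed to be measurable.

Consider now a deck of $t$ cards, a set of $a$ labels, and a family $\mathcal H$ of *rules*, each of which assigns a label to every card. The cards are turned over one by one. Before each card, a player who has seen the previous ones chooses a rule, and the card receives its label under that rule. For a labelling $z$ of the deck, let $n(z)$ be the maximum, over all strategies, of the number of orders of the deck that result in $z$.

**Lemma 2.** *If $|\mathcal H|\le \mathrm e^b$ with $b\ge1$, then for every $\theta\in(0,1]$*
$$\sum_z\frac{n(z)}{t!}\le2\exp\Big(3\theta t+\frac{ab}\theta\ln\frac{\mathrm e}\theta\Big).$$

*Proof.* Put $\psi(c):=c+1+\sum_{i=1}^c1/i$ for integers $c\ge0$. Since $\mathrm e^u\le1+u+u^2$ on $[0,1]$, we have $\psi(c)\mathrm e^{1/\psi(c)}\le\psi(c)+1+1/(c+1)=\psi(c+1)$. Moreover, $1+\ln c\le\theta c+\ln(1/\theta)$ for $c\ge1$. Hence for all $c\geq0$
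$$\frac1{\psi(c)}\le\ln\frac{\psi(c+1)}{\psi(c)},\qquad\psi(c)\le(1+\theta)c+\ln\frac{\mathrm e}\theta.\tag1$$

Let $\gamma:=b/\theta$ and $\beta:=(1+3\theta)\gamma$, and fix $z$. For a word $\mathbf h=h_1\dots h_k$ over $\mathcal H$, where $k\geq0$, let $c_j(\mathbf h)$ be the number of positions $i$ with $h_i(j)=z_j$. For a set $I$ of cards define
$$u_I(\mathbf h):=\mathrm e^{-\beta k}\prod_{j\in I}\psi(c_j(\mathbf h)),\qquad U(I):=\sum_{\mathbf h}u_I(\mathbf h).$$
The sum runs over all words and is finite because $\beta>b$.

Fix a rule $h$, and let $I_h:=\{j\in I: h(j)=z_j\}$. Appending $h$ to a word increases $c_j$ by one for $j\in I_h$ and leaves it unchanged for the other $j\in I$. By (1) and $\ln x\le x-1$,
$$\sum_{j\in I_h}\frac1{\psi(c_j(\mathbf h))}\le\beta+\ln\frac{u_I(\mathbf hh)}{u_I(\mathbf h)}\le\beta+\frac{u_I(\mathbf hh)}{u_I(\mathbf h)}-1 .$$
Multiply by $u_I(\mathbf h)$ and sum over $\mathbf h$. As $\mathbf h\mapsto\mathbf hh$ is injective, we obtain
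$$\sum_{j\in I_h}U(I\setminus\{j\})\le\beta\,U(I).$$
The maximum number $n_I$ of successful orders of the cards in $I$ satisfies $n_\emptyset=1\le U(\emptyset)$ and $n_I=\max_h\sum_{j\in I_h}n_{I\setminus\{j\}}$. By induction, $n_I\le\beta^{|I|}U(I)$.

Now take for $I$ the whole deck and sum over $z$. For a word of length $k$ the sum factorizes over the cards. For each card, the counts belonging to its $a$ possible labels add up to $k$. By (1), each factor is therefore at most $y_k:=(1+\theta)k+a\ln(\mathrm e/\theta)$. Using $y^t/t!\le\gamma^{-t}\mathrm e^{\gamma y}$, we get
$$\sum_z\frac{n(z)}{t!}\le\Big(\frac\beta\gamma\Big)^t\sum_{k\ge0}\mathrm e^{(b-\beta)k+\gamma y_k}=(1+3\theta)^t\,\mathrm e^{\gamma a\ln(\mathrm e/\theta)}\sum_{k\ge0}\mathrm e^{-bk}.\qquad\square$$

To count rules we use Warren's bound in the following form [17, Cor. 2.1]: $n\ge N$ real polynomials of degree at most $k$ in $N$ variables have at most $(8\mathrm ekn/N)^N$ sign patterns, zeros included.

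**Theorem 3.** *There is a constant $c>0$ with the following property. Let $f(\mathbf x)=p(\mathbf x-\mathbf x^*)$, where $p$ is any polynomial of degree at most $k$, $k\ge1$, and $\mathbf x^*$ is uniform in $[0,1]^N$. Run any method of type $(S,M)$ from any fixed starting point for $t$ iterations, where*
$$NL\le t\le\frac{c\,N^2L^2}{S\,\big(M+N\ln(kL)\big)\ln L}.$$
*Then with probability at least $1-\mathrm e^{-NL/2}$, neither the starting point nor any sampled point lies within distance $\varepsilon$ of $\mathbf x^*$.*

*Proof.* Taking $c\le1$, we have $t\le NL^2$ and $S\le L$. Fix $i\le t$. Generate the first $i$ cards by drawing $i$ independent cards and then shuffling them, and condition on the unshuffled deck. A state and an error vector $\mathbf x-\mathbf x^*$ determine a rule, which labels each card with the index that Instruction 3 would select. The rule depends on the error vector only through the signs of at most $(S+1)^2t$ polynomials. So there are at most $\mathrm e^b$ rules, where
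$$b:=M+N\ln\big(8\mathrm ek(S+1)^2t/N\big)=O(M+N\ln(kL)).$$
Apply Lemma 2 with $a=S+1$ and $\theta=NL/(24t)\ge1/(24L)$. The first term of the exponent is at most $NL/8$, and so is the second if $c$ is small enough. Thus $\sum_zn(z)/i!\le2\mathrm e^{NL/4}$.

The initial error $\mathbf y=\mathbf x^{[0]}-\mathbf x^*$ is uniform in a cube of volume one. Given $\mathbf y$ and any private randomness, the method is a strategy in the card game, so it produces $z$ with probability at most $n(z)/i!$. If it does, the error becomes $\mathbf y+\mathbf v(z)$, where $\mathbf v(z)$ is the sum of the displacements selected by $z$. This sum depends neither on $\mathbf y$ nor on the order of the cards. Hence for every measurable set $B$,
$$\Pr\{\mathbf x^{[i]}-\mathbf x^*\in B\}\le\sum_z\frac{n(z)}{i!}\Pr\{\mathbf y+\mathbf v(z)\in B\}\le2\mathrm e^{NL/4}\operatorname{vol}(B).$$
Each sample of iteration $i+1$ arises from $\mathbf x^{[i]}$ by adding an independent vector, so it obeys the same bound. A ball of radius $\varepsilon$ has volume at most $(2\pi\mathrm e/N)^{N/2}\varepsilon^N\le\mathrm e^{-N(L-2)}$. A union bound over $tS+1\le NL^3+1$ points completes the proof. $\square$

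To model a switch among $S$ distributions, let the card show one sample from each, and let a state of $\lceil\log_2S\rceil$ bits name the one that is used. We obtain the following, with constants that depend on the degree.

**Corollary 4.** *For all $N\ge1$ we have $T^*(N,\varepsilon)=\Omega(N(L/\ln L)^2)$. More generally, consider the translates of a polynomial of bounded degree, and an elitist search that chooses in each iteration one of $S$ fixed distributions by an arbitrary rule. If $S\le c'L/\ln^2L$ for a suitable $c'>0$, it needs $\Omega(NL^2/(S\ln^2L))$ iterations. In particular, a runtime of $O(NL)$ requires $S=\Omega(L/\ln^2L)$.*

For isotropic distributions on SPHERE, the factor $\ln^2L$ can be removed.

**Proposition 5.** *For $N\ge4$ we have $T^*_{\rm iso}(N,\varepsilon)=\Theta(NL^2)$.*

*Proof.* The upper bound follows from Proposition 1. For the lower bound, let $\mathbf x^*$ be a corner of the cube at distance at least $\sqrt N/2$ from the start. Write the current distance as $\mathrm e^{-s}$. Then $s$ has to grow by at least $L-1$ from its initial value $s_0$. Let $\ell$ be the random step length, which we may assume is not almost surely zero. Put $Y:=\sqrt N\ell\mathrm e^s$ and $\rho(s):=\mathbb E\min\{Y,1/Y\}$. Then $\int\rho\le2$, and $\rho(s)\le\mathrm e^u\rho(s+u)$ for $u\ge0$.

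Let $h=\ell\mathrm e^s$, let $U$ be the cosine of the angle between the step and the direction to $\mathbf x^*$, and let $\Delta$ be the increase of $s$. If $\Delta>0$, then $U>h/2$ and
$$\mathrm e^\Delta-1\le \mathrm e^{2\Delta}-1=\frac{2hU-h^2}{1-2hU+h^2}\le\frac{2\min\{hU,\,U^3/h\}}{1-U^2}.$$
The density of $U$ is proportional to $(1-U^2)^{(N-3)/2}$, so $\mathbb E[|U|^j/(1-U^2)]=O(N^{-j/2})$ for $j=1,3$. Hence $\mathbb E[\mathrm e^\Delta-1]=O(\rho(s)/N)$.

The potential $\Phi(s):=\int_{s_0}^s\mathrm du/\rho(u)$ grows by at most $(\mathrm e^\Delta-1)/\rho(s)$ in a step, which is $O(1/N)$ in expectation. By the Cauchy–Schwarz inequality it has to reach $(L-1)^2/2$. Markov's inequality gives the claim. $\square$

## 4 A Fastest Fixed Distribution and its Analysis

We construct a distribution under which elitist selection executes a program. The program repeatedly reads a window of digits of the error and then removes them. Reading and computing will be cheap. The bottleneck is the removal: every window needs displacements of its own size, and each of these is rarely sampled.

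We use displacements of only $O(L/\ln L)$ different values for the removal. Each is applied many times and accounts for $\Theta(\ln L)$ bits. To apply them fast enough, many of them must be acceptable at once, while the set of acceptable ones must be a half-space of bounded dimension. We solve this combinatorial problem first. Let $G$ be a large power of 4, and write $[G]=\{1,\dots,G\}$.

**Lemma 6.** *There is a set of* pegs, *each with an owner in $[G]$ and a rate, and there are $G^{O(1)}$ sets of at most $\log_2G$ pegs, called* paths, *with the following properties.*

1. *The rates are powers of two in $[1/G,1]$, and their sum is $O(G)$. Every owner has a peg of rate 1 that forms a path by itself.*
2. *For every nonempty $F\subseteq[G]$, some path has all its owners in $F$ and has total rate $\Omega((|F|/G)^{1/3}\ln G)$.*
3. *Pegs can be represented by axis-parallel rectangles and paths by points, with integer coordinates of size $G^{O(1)}$, so that a peg lies on a path exactly when its rectangle contains the point.*

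*Proof.* The single pegs give property 2 when $|F|/G\le\ln^{-3}G$. For each $j=1,\dots,\lceil3\log_2\ln G\rceil$ we add a network that serves all sets of size $\delta G$, where $\delta=2^{-j}$.

Let $v=32/\delta$, and let $h=\Omega(\ln G/j)$ be the largest integer with $(2v)^h\le\sqrt G$. In a *butterfly*, every pair $x,y\in[2v]^h$ defines a route, whose edges are $(x_1\dots x_k;\,y_k\dots y_h)$ for $k=1,\dots,h$. The edges of level $k$ that differ only in $x_k$ and $y_k$ form a *switch*, which we view as a complete bipartite graph on $2v+2v$ vertices. The edges with $x_k,y_k\le v$ are pegs of rate $2^{-\lfloor j/4\rfloor}$, and the pegs on a route form a path. Take so many disjoint butterflies that the total number $n$ of switches satisfies $64jG\le nv^2\le128jG$. Since $\sum_j j2^{-j/4}$ converges, property 1 holds.

Choose the owners independently and uniformly, and fix $F$ of size $\delta G$. Call a switch *bad* if its pegs owned by $F$ contain no matching of size $v/2$. A bad switch has a $v/2\times v/2$ block of pegs with no owner in $F$, which happens with probability at most $4^v(1-\delta)^{v^2/4}\le\mathrm e^{-6v}$. So half of the switches or more are bad with probability at most $2^n\mathrm e^{-3vn}\le\mathrm e^{-4j\delta G}$. There are at most $\mathrm e^{2j\delta G}$ sets $F$. We can therefore fix the owners so that, for every $F$, at least half of the switches are not bad.

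Given $F$, take $v/2$ matching pegs owned by $F$ in each switch that is not bad, and none in the others. In each switch, extend this choice to a perfect matching without using further pegs. This is possible because all edges at the vertices $v+1,\dots,2v$ are free of pegs. Starting from any $y$, the matchings determine $x_1,x_2,\dots$ in turn. We obtain $2vn/h$ routes, which together use every matched edge exactly once. They contain at least $nv/4$ pegs, so one of them contains at least $h/8$. Its rate is $\Omega(2^{-j/4}\ln G/j)=\Omega(\delta^{1/3}\ln G)$.

Finally, a peg lies on a path if they belong to the same butterfly, $x$ has a given prefix, and $y$ has a given suffix. Number the pairs (butterfly, $x$) lexicographically and the words $y$ lexicographically from the right. Then these are two interval conditions. Each single peg counts as a butterfly of its own. $\square$

Next we describe the removal as a game on a vector $z\in\mathbb Z^P$, where $P:=G^3$. A *token* $\tau$ has a coordinate of $z$, a sign, and a rate $\lambda_\tau$. A *range* $R$ is a nonempty set of tokens, and $\lambda(R)$ is its total rate. A *draw* from $R$ picks $\tau\in R$ with probability $\lambda_\tau/\lambda(R)$ and subtracts the sign of $\tau$ from its coordinate. The draw costs $1/\lambda(R)$.

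**Lemma 7.** *There are $G^{O(1)}$ tokens and ranges with the following properties.*

1. *The rates lie in $[1/G,1]$ and sum to $\Theta(P)$, and $\lambda(R)\le G^2$ for every range.*
2. *There are vectors $\mathbf g_\tau,\mathbf r_R\in\mathbb R^{16}$ of norm at most $\exp(G^{O(1)})$ such that $\langle\mathbf g_\tau,\mathbf r_R\rangle\le-1/2$ if $\tau\in R$, and $\langle\mathbf g_\tau,\mathbf r_R\rangle\ge1/2$ otherwise.*
3. *There is a rule for choosing ranges, computable in polynomial time from $z$ and the list of ranges, that takes every $z$ with $\|z\|_\infty\le\sqrt G$ to $0$ at expected cost $O(P)$. The number $n$ of draws satisfies $\mathbb E\exp(n/G^{O(1)})\le2$.*

*Proof.* Index the coordinates of $z$ by pairs $(o,p)$ with $o\in[G]$ and $p\in[G]^2$. For a power of two $w\le G$, divide $[G]^2$ into squares of $w\times w$ points. A *$w$-strip* is the set of points of one square that lie in an open strip of width one. It has at most $2w$ points, and there are $G^{O(1)}$ such sets.

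A token consists of a peg, a point $p$ and a sign. It has the rate of the peg and the coordinate (owner of the peg, $p$). The ranges are the nonempty products of a path, a strip and one sign. Property 1 is immediate.

For property 2, note that $\tau\in R$ means that $p$ lies in an infinite strip and that ten inequalities $a_k(\tau)\le a_k'(R)$ hold between integers of size $G^{O(1)}$. Four of them express the rectangle, four the square, and two the sign. There is a quadratic polynomial $Q_R$ that is at most $-1$ at the grid points in the infinite strip and at least $1$ at the other grid points. Its six coefficients solve a system of linear inequalities with integer entries at most $G^2$, so by Cramer's rule they can be taken of size $G^{O(1)}$. With $\Lambda:=20+\max_{R,p}|Q_R(p)|$, the expression
$$Q_R(p)+\sum_{k=1}^{10}\Lambda^{2a_k(\tau)-1}\Lambda^{-2a'_k(R)}$$
is an inner product in $\mathbb R^{16}$ as required.

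For property 3 we first show that strips have large sums. Let $y$ be a real function on one square, and let $\hat y$ be its Fourier series. Let $H_\varphi(s)$ be the sum of $y_p$ over the points with $|p_1\cos\varphi+p_2\sin\varphi-s|<1/2$. Plancherel's theorem in $s$ and polar coordinates give
$$\int_0^\pi\!\!\int_{\mathbb R}H_\varphi(s)^2\,\mathrm ds\,\mathrm d\varphi=\frac1{2\pi}\int_{\mathbb R^2}|\hat y(\zeta)|^2\Big(\frac{\sin(|\zeta|/2)}{|\zeta|/2}\Big)^2\frac{\mathrm d\zeta}{|\zeta|}=\Omega(|y|^2).$$
The last step holds because the weight of $|\hat y|^2$ is bounded below on $[-\pi,\pi]^2$. Each $H_\varphi$ is supported in an interval of length $3w$. Choose the square, $\varphi$, a point $s$ of that interval, and an owner $o$ uniformly at random. Let $X$ be the sum of $z_{o,p}$ over the resulting strip. Then $\mathbb EX^2=\Omega(w|z|^2/P)$.

Let $x>0$ maximize $x\Pr\{|X|\ge x\}^{1/3}$, and let $m\le x$ be the maximum. Then $\mathbb EX^2\le m^2+\int_m^\infty2m^3u^{-2}\,\mathrm du=3m^2$, so
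$$x\ge m=\Omega\big(|z|\sqrt{w/P}\big).$$
By averaging, there are a strip and a sign $\sigma$ such that the set $F$ of owners with $\sigma X\ge x$ has density at least $\Pr\{|X|\ge x\}/2$. Combine them with the path that Lemma 6 provides for $F$. This gives a range $R$, and the path has rate $\lambda=\Omega((m/x)\ln G)$.

Let $z^\tau$ denote the result of applying the token $\tau$. If $|z|\ge C_0\sqrt{wP}$ for a large integer constant $C_0$, then $x\ge2w$, and so
$$\sum_{\tau\in R}\lambda_\tau\big(|z^\tau|^2-|z|^2\big)\le\lambda\,(2w-2x)\le-\lambda x=-\Omega\big(|z|\sqrt{w/P}\,\ln G\big).\tag2$$

The rule is as follows. While $|z|>C_0\sqrt P$, choose the range that minimizes the left side of (2). Afterwards, use one-token ranges of rate 1 to remove the remaining $\|z\|_1\le C_0P$ units.

For $w=G/2,G/4,\dots,1$, let stage $w$ end when $|z|\le C_0\sqrt{wP}$ holds for the first time. It starts with $|z|\le C_0\sqrt{2wP}$. By (2) and $|z^\tau|-|z|\le(|z^\tau|^2-|z|^2)/(2|z|)$, a draw from $R$ in this stage reduces $|z|$ in expectation by at least $\gamma_w/\lambda(R)$, where $\gamma_w=\Omega(\sqrt{w/P}\ln G)$. So $|z|+\gamma_w\cdot(\text{cost})$ is a nonnegative supermartingale, and the stage has expected cost $O(P/\ln G)$. There are $\log_2G$ stages.

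Finally, each draw changes $|z|$ by at most one, and in every stage it reduces $|z|$ by at least $G^{-O(1)}$ in expectation. Azuma's inequality gives the bound on $n$. $\square$

We now turn to the execution of programs. Consider a block of between 64 and 127 coordinates, and split it into coordinate subspaces $V_1$ and $V_2$ of dimension at least 32 each. Let $Z:=\mathrm e^{3L}$.

A *machine on $V_a$* has finitely many states. Each state $q$ has a *direction* $\alpha_q$, which is a signed coordinate vector of $V_a$. The machine has a vector $\mathbf r\in\mathbb R^{23}$ of registers, one of which is a nonnegative integer $r_0$ called the *battery*. It acts on a vector $\xi\in V_1\oplus V_2$ called the *residual*. An *instruction* has a source $q$, a target $q'$ with $\alpha_{q'}\ne-\alpha_q$, a test vector $\mathbf g$, and increments $\delta\xi\in V_a$ and $\delta\mathbf r$, where $\delta r_0=-1$. It consists of two *half-steps*.

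- The *test* is governed by $\chi:=\langle\mathbf g,\mathbf r\rangle-\langle\alpha_q,\xi+\delta\xi/2\rangle$. It passes if $\chi\le-1/Z$, fails if $\chi\ge1/Z$, and may do either in between. Passing adds $\delta\xi$ to $\xi$ and leads to an intermediate state. Instructions with the same $(\alpha_q,\mathbf g,\delta\mathbf r,q')$ share this state.
- The *commit* leads from the intermediate state to $q'$ and adds $\delta\mathbf r$ to $\mathbf r$. It requires $r_0\ge1$.

There is also one *halting test*, which has no increments and leads to a halting state. Its $\chi$ is only specified to lie within $|\xi|$ of $\langle\mathbf g,\mathbf r\rangle$. The initial and the final register contents must be known in advance.

**Lemma 8.** *Consider a machine on $V_1$ and a machine on $V_2$ in which the number of states and the norms of all test vectors and increments are at most $Z$. There are a displacement for each half-step, two further displacements $\mathbf u_1,\mathbf u_2$, and a vector $\mathbf y_0$ of norm $O(Z^{20})$, all independent of $\xi$, with the following property. Run elitist search on $|\mathbf y|^2$ from $\mathbf y_0+\xi$ with these displacements. As long as $|\mathbf r|,|\xi|\le Z$ and no commit is due while $r_0=0$, it behaves as follows.*

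- *It first runs machine 1. That is, it accepts precisely the displacements of the passing tests or of the commit that leave the current state.*
- *After machine 1 has halted, it accepts only $\mathbf u_1$, which starts machine 2 on the current residual.*
- *After machine 2 has halted, it accepts only $\mathbf u_2$, which results in $\mathbf y=\xi$.*

*Proof.* Let $A_1=Z^{20}$ and $A_2=A_1/2$. Let $\mathbf d_a$ be the normalized all-ones vector of $V_a$, so that $|\langle\mathbf d_a,\alpha\rangle|\le1/\sqrt{32}$ for every direction $\alpha$.

Machine $a$ uses 27 coordinates of the *other* subspace: two planes, and 23 coordinates for the registers. Give each state a unit vector $\mathbf c$ with nonnegative entries, in the first plane for ordinary states and in the second for intermediate and halting states. Choose these vectors at mutual distances of at least $1/Z$. Let $\bar{\mathbf r}$ arise from $\mathbf r$ by multiplying the battery by $Z^{14}$ and the other registers by $Z^{12}$. Let $\tilde{\mathbf g}$ arise from $\mathbf g$ by the corresponding divisions, so that $\langle\tilde{\mathbf g},\bar{\mathbf r}\rangle=\langle\mathbf g,\mathbf r\rangle$. Ordinary, intermediate and halting states have, respectively, the *positions*
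$$A_a\alpha_q+Z^{17}\mathbf c,\qquad-A_a\alpha_q+Z^{17}\mathbf c+2A_a\tilde{\mathbf g},\qquad A_a\mathbf d_a+Z^{17}\mathbf c+2A_a\tilde{\mathbf g}.$$
We call the first summand the *arm*. Note that $|2A_a\tilde{\mathbf g}|\le2Z^9$.

A configuration is represented by $\mathbf y=\text{position}+\bar{\mathbf r}+\xi$. The displacement of a half-step is the change of $\mathbf y$ that it is meant to cause. The vector $\mathbf y_0$ is the part "position $+\,\bar{\mathbf r}$" of the initial configuration of machine 1. The displacement $\mathbf u_1$ replaces this part of the final configuration of machine 1 by that of the initial configuration of machine 2. The displacement $\mathbf u_2$ removes this part of the final configuration of machine 2. We compute the change of $|\mathbf y|^2$ in all cases.

*A test that leaves the current state.* The subspace $V_a$ contributes $-4A_a\langle\alpha_q,\xi+\delta\xi/2\rangle+O(Z^2)$. The planes contribute $O(Z^{18})$, and the registers $4A_a\langle\mathbf g,\mathbf r\rangle+O(Z^{18})$. The total is $4A_a\chi+O(Z^{18})$, which has the sign of $\chi$ if $|\chi|\ge1/Z$. For the halting test the same holds with $\chi=\langle\mathbf g,\mathbf r\rangle+\langle\mathbf d_a-\alpha_q,\xi\rangle/2$.

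*The commit that leaves the current state.* The battery contributes at most $-Z^{28}+O(Z^{24})$, and all other coordinates contribute $O(Z^{26})$. So it is accepted.

*Another half-step of the running machine.* Let $\mathbf c,\mathbf c',\mathbf c''$ belong to the current state, the source and the target. Since $\mathbf c'\perp\mathbf c''$,
$$|\mathbf c-\mathbf c'+\mathbf c''|^2-1=|\mathbf c-\mathbf c'|^2+2\langle\mathbf c,\mathbf c''\rangle\ge Z^{-2}.$$
So the planes contribute at least $Z^{32}-O(Z^{18})$, whereas the registers contribute $O(Z^{30})$. The subspace $V_a$ contributes at least $-O(Z^{21})$, because the arm does not get shorter. Indeed, the new arm is $A_a$ times either an integer vector with odd coordinate sum, or a vector $\alpha-\alpha'+\mathbf d_a$. In the latter case its squared norm is $1$ if $\alpha=\alpha'$, and at least $3-4/\sqrt{32}$ otherwise. So the half-step is rejected.

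*All remaining cases.* Here the squared length of the arm changes by an amount of order $Z^{40}$, and all other terms are $O(Z^{37})$. A half-step of machine $a$ moves the arm by $A_a\nu$, where $\nu\in V_a$, $|\nu|^2\ge3/2$ and $\langle\mathbf d_a,\nu\rangle\ge-2/\sqrt{32}$. This lengthens an arm that is zero, orthogonal to $V_a$, or equal to $A_a\mathbf d_a$. The displacement $\mathbf u_1$ moves the arm by $-A_1\mathbf d_1+A_2\alpha$ with $\alpha\in V_2$, and $\mathbf u_2$ moves it by $-A_2\mathbf d_2$. Since $|\alpha'-\mathbf d_a|^2\ge3/2$ for every direction $\alpha'$, the displacement $\mathbf u_a$ shortens the arm $A_a\mathbf d_a$ and lengthens every other arm that occurs. $\square$

It remains to write the program and to choose the probabilities.

**Theorem 9.** *Let $64\le N\le\mathrm e^{\sqrt L}$. There are a finitely supported distribution $D$ and a starting point with coordinates of size $O(\mathrm e^{60L})$ such that the following holds for every $\mathbf x^*\in[0,1]^N$. With probability at least $1/2$, oblivious search on $\mathrm{SPHERE}_{\mathbf x^*}$ is within distance $\varepsilon$ of $\mathbf x^*$ after $O(N(L/\ln L)^2)$ iterations. Consequently, $T^*(N,\varepsilon)=\Theta(N(L/\ln L)^2)$.*

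*Proof.* Divide the coordinates into $\lfloor N/64\rfloor$ blocks of sizes between 64 and 127. The distribution $D$ picks a block uniformly and then a displacement within it. As SPHERE is a sum over the blocks, we may study one block and count only its own iterations. We start the block at $\mathbf y_0$, so that the residual is initially the corresponding part of $-\mathbf x^*$. Machine $a$ will reduce every coordinate of the residual in $V_a$ to absolute value at most $\mathrm e^{-L}$. This suffices, because $\sqrt N\mathrm e^{-L}=\varepsilon$.

Let $G=\Theta(L^\kappa)$ be a power of 4. Here $\kappa>0$ is a constant so small that all quantities $G^{O(1)}$ below are at most $L^{1/4}$. Put $W:=P\log_2\sqrt G$. The battery starts at $J:=\lceil C(L/\ln L)^2\rceil$, where $C$ is a large constant. All estimates refer to the process stopped when the battery is exhausted prematurely, and their constants do not depend on $C$. Every increment $\delta\xi$ will have norm at most one, so $|\xi|\le L^3$ throughout.

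*Computing.* One register holds the constant 1. Suppose that an affine inequality in the registers holds or fails with margin $1/2$. After multiplication by $L^4$ it can serve as a test, whatever the residual is. In particular, unconditional instructions are available. We ignore the restriction $\alpha_{q'}\neq-\alpha_q$, since it can be met by inserting a state with a perpendicular direction.

A second register stores $G^{O(1)}$ bits as an integer. To read or change a bit, we move the higher bits one at a time to a third register, using comparisons with powers of two, and move them back afterwards. Thus any Boolean circuit of size $G^{O(1)}$ can be evaluated with $G^{O(1)}$ states and instructions. This covers the rule of Lemma 7, as the entries of $z$ will have $O(\ln L)\le G$ bits.

Of the remaining registers, one holds an integer $y$, and sixteen hold a vector $\mathbf r_R$. Two hold $\iota$ and $\iota^2$, where $\iota$ is the number of the current window. The last one is the battery.

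*Windows.* For each coordinate $j$ of $V_a$, the machine processes windows $k=0,1,\dots$ until $2^{-k(W-2)}\le\mathrm e^{-L}$. So there are $\Theta(L/W)$ windows in all. Window $k$ has the unit $\eta:=2^{1-W}2^{-k(W-2)}\ge\mathrm e^{-2L}$. It starts with $|\xi_j|\le2^{W-1}\eta$ and will end with $|\xi_j|\le2\eta$, which is the bound required for the next window.

All windows share one main program with $G^{O(1)}$ states. Each window has $O(1)$ states of its own, which implement three routines. The main program calls a routine through one instruction per window, and the instruction for window number $\iota'$ has the test $(\iota-\iota')^2\le1/2$. This test is affine in the registers. Each routine returns to the main program.

- *Advance* updates $\iota$ and $\iota^2$.
- *Compare* alternates, by unconditional instructions, between two states with directions $\mathbf e_j$ and $-\mathbf e_j$. The first has an exit with the test $\xi_j\ge\eta(y-1/2)$, and the second has an exit with the test $\xi_j\le\eta(y+1/2)$. At least one of these tests is certain to pass. Taking the first exit proves $\xi_j\ge\eta(y-1)$, and taking the second proves $\xi_j\le\eta(y+1)$.
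- *Draw* has a single state, with one instruction for each token $\tau$. Its test is $\langle\mathbf g_\tau,\mathbf r_R\rangle\le0$, and its target is a state of the main program that identifies $\tau$. Number the coordinates of $z$ by $0,\dots,P-1$. If $\tau$ has coordinate $i$ and sign $\sigma$, then $\delta\xi=-\sigma\eta G^{i/2}\mathbf e_j$. All windows use the same direction for this state, so they share the intermediate states of the tokens.

In each window, the main program first performs a binary search with $W$ comparisons. This yields an integer $Y$ with $|Y|\le2^{W-1}$ and $|\xi_j-\eta Y|\le2\eta$. It writes $Y=\sum_iz_iG^{i/2}$ with $|z_i|<\sqrt G$. Then it plays the game of Lemma 7: it computes the next range $R$, adds $\mathbf r_R$ to the sixteen registers, calls Draw, subtracts $\mathbf r_R$ again, and updates $z$. The quantity $\xi_j-\eta\sum_iz_iG^{i/2}$ never changes during the game. So $|\xi_j|\le2\eta$ holds once $z=0$.

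After the last window, the machine clears its working registers and enters a final state. This state has a loop with the test $r_0\ge1/2$, and it has the halting test $r_0\le1/2$. The final register contents are therefore known in advance. All sizes are within the limits of Lemma 8.

*Probabilities.* For each machine we form four classes of displacements, and give each class total probability $1/8$.

1. The tests of the token instructions, with probabilities proportional to the rates. In each window, token $\tau$ gets probability $\lambda_\tau/K$, where $K=\Theta(PL/W)=\Theta(L/\ln L)$.
2. The other half-steps that belong to a particular window. They are equally likely, each with probability $\Omega(W/L)$.
3. The two half-steps of the final loop, with equal probabilities.
4. All remaining half-steps and $\mathbf u_a$. They are equally likely, each with probability at least $G^{-O(1)}$.

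*Runtime.* In the state of Draw, exactly the tokens of $R$ are accepted. So the outcome is a draw in the sense of Lemma 7, and its expected waiting time is $K/\lambda(R)$. These waiting times add up to $O(KP)$ per window in expectation.

Each round of Compare exits with probability at least $1/2$. The expected number of draws per window is $O(PG^2)$, because each draw costs at least $G^{-2}$. Thus a window makes $O(W+PG^2)$ calls in expectation, each of which spends $O(L/W)$ expected iterations on class 2. This totals $O(LG^2)$. The main program adds $G^{O(1)}$. Since $KP=\Theta(LG^3/\ln L)$, the duration $T$ of a window satisfies $\mathbb ET=O(KP)$, conditionally on any past.

We also need a tail bound. By Lemma 7, the number $n$ of half-steps executed in a window satisfies $\mathbb E\exp(n/G^{O(1)})\le2$. Given these half-steps, the waiting times are independent and geometric, with means at most $G^{O(1)}L$. Hence $\mathbb E\exp(T/B)\le2$ for some $B=G^{O(1)}L\geq L$. With $\theta:=L/B^2\le1/B$, expanding the exponential gives
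$$\mathbb E\,\mathrm e^{\theta T}\le1+\theta\,\mathbb ET+2(\theta B)^2\le\exp\big(O(\theta KP)\big).$$
There are $O(K/P)$ windows. If $C$ is large enough, they take fewer than $J$ iterations in total, except with probability
$$\exp(-\theta K^2)=\exp(-L/G^{O(1)})\le\exp(-L^{3/4}).$$
Each iteration uses at most one unit of the battery, so in this case the battery lasts until the final state. Emptying it, halting, and accepting $\mathbf u_a$ take $O(J)$ further iterations, except with probability $\mathrm e^{-L}$.

Thus a block finishes within $O(J)$ of its own iterations with probability $1-O(\exp(-L^{3/4}))$. By Chernoff's bound, it receives that many among $O(NJ)$ iterations of the search, except with probability $\mathrm e^{-J}$. A union bound over at most $\mathrm e^{\sqrt L}$ blocks proves the upper bound. The lower bound is Corollary 4. $\square$

## 5 Discussion and Conclusion

For $64\le N\le\mathrm e^{\sqrt L}$ and a freely chosen starting point, the price of a fixed distribution on SPHERE is a factor of order $L/\ln^2L$, relative to the runtime $NL$ achieved with adaptation. ORDS is optimal among isotropic distributions, and no distribution improves on its runtime bound by more than a factor of order $\ln^2L$. The lower bound is not confined to a hard instance: in no dimension is there a polynomial of bounded degree on which a fixed distribution attains the runtime $O(NL)$.

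Theorem 3 also shows where memory is useful. Choosing among $L$ step sizes takes about $\log_2L$ bits and yields the runtime $O(NL)$. If the distribution stays fixed and memory is spent on the selection rule alone, the same runtime requires $\Omega(NL/\ln L)$ bits, which is nearly enough to store a second point at full precision.

The distribution of Theorem 9 is not meant for practical use. It beats ORDS only for extremely large $L$, and it relies on exact arithmetic and on its distant starting point. Its role is to show that the double logarithm in the lower bound belongs to the problem and not to the proof. We do not know whether the same runtime is possible from a starting point inside the unit cube, or in dimensions below 64. For such searches with $N\ge4$, the optimal runtime lies between the orders $N(L/\ln L)^2$ and $NL^2$. Methods that keep a population of several points are not covered by Theorem 3 and remain to be studied.
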